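# CLIQUES DETERMINE THE VALUE OF RESOLUTION IN HEAVY-TAILED RESIDUAL FIELDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Guarantees for graph-dependent data usually count evidence by coloring the graph. We ask how much evidence is really present when the variance may be infinite. For $N$ residuals with dependency graph $G$ and bounded $q$-th moments, $1<q<2$, we determine the minimax error of risk estimation, including its dependence on the confidence level and its leading constant. The field is worth $K_q(G)$ independent observations, where $K_q$ is given by a concave program over the cliques of $G$. With $M=N/\log(1/\delta)$, this holds for every graph of degree at most $M^\gamma$, $\gamma<2/q-1$, whose clique number is at most a small power of $M$. The exponent $2/q-1$ is optimal for every $q$. For independent observations with $m$ coordinates, the exact count can exceed every coloring or fractional-cover count by a factor $m^{1-o(1)}$. The proof rests on a structural theorem: when cliques are small, rare events cluster essentially only in cliques, throughout the polynomial range of the Lovász local lemma.

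## 1 INTRODUCTION

A predictor evaluated on $n$ observations with $m$ coordinates produces $N=nm$ residuals. Anonymous (2027) asks how much these are worth when they are dependent and heavy-tailed. That paper divides a dependency graph into independent sets, estimates a robust mean on each, and obtains an evidence count $N^{\rm frac}_{{\rm eff},q}$. Its lower bounds cover disjoint blocks at fixed confidence. A minimax invariant for general graphs and the matching dependence on confidence are left open.

The question we address is:

*To how many independent observations is a heavy-tailed residual field equivalent?*

Let $a=1-1/q$. For a probability distribution $\pi$ on the cliques of $G$, let $\pi_v$ be the probability that the clique contains $v$. We define the *clique evidence count* by

$$K_q(G)^{-a}=\max_\pi\ \frac1N\sum_v\pi_v^{\,a}. \tag{1}$$

In the range described in the abstract, and as $\delta\to0$, the smallest error achievable with probability $1-\delta$ under a moment bound $V_q$ is

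$$(1+o(1))\,c_q\,V_q^{1/q}\left(\frac{\log(1/\delta)}{K_q(G)}\right)^{a},\qquad c_q=\sqrt q\,(2-q)^{1/q-1/2}. \tag{2}$$

Cliques appear because, for $q<2$, the error is driven by rare large residuals. A single shock can affect every vertex of a clique. The main difficulty is to show that no other form of dependence matters, even when a typical field has many large residuals within distance two of each vertex.

**Contributions.**

1. **An exact evidence law.** We prove (2). When all entries have the same mean, $K_q$ is replaced by the fractional clique cover number (Theorem 1).
2. **Clique structure of rare events.** We prove a clustering theorem for events of probability $\Delta^{-1-\epsilon}$ on graphs of degree below $\Delta$. It yields an exponential inequality with clique constraints in place of colorings (Theorems 2 and 3).
3. **A sharp resolution threshold.** With subpolynomial cliques, dependence of degree $M^\gamma$ has no polynomial cost if $\gamma\le2/q-1$. Above this threshold the worst-case error is $M^{-(1-\gamma)/2+o(1)}$ (Theorem 4 and Corollary 1).

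## 2 RELATED WORK AND POSITIONING

**Heavy-tailed mean estimation.** For independent data, the order in (2) is classical (Devroye et al., 2016). Building on Catoni (2012), Lee et al. (2020) and Bhatt et al. (2022) obtained the best constant, and van Parys and Zwart (2026) proved it optimal. We borrow the score envelope from this work, as well as the use of Poisson differences in the lower bound.

**Colorings and latent sources.** Janson (2004) introduced the fractional-coloring method, and Pelekis et al. (2015) gave a Hölder form of it. More is known when the entries are functions of independent sources and entries sharing a source are adjacent. Finner's (1992) inequality then applies, and Wang et al. (2014) use an inequality of this form to weight examples by a fractional matching. Our weights follow their idea. A general dependency graph supplies no such sources, and Finner's inequality can fail for it (Section 5).

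**Rare events.** Our proof uses differentiation of a generating function, as in Janson's (1998) versions of Suen's inequality. It also uses the induction behind the local lemma (Erdős and Lovász, 1975) and hard-core partition functions (see Scott and Sokal, 2005). The sharpness example uses randomized graph products in the manner of Feige (1997).

**Positioning.** Coloring bounds apply to all dependency graphs but can lose polynomial factors. Bounds based on latent sources require a stronger model. We obtain an exact answer with the dependency graph as the only assumption on dependence. Table 1 shows the difference.

*Table 1: Evidence in $n$ independent observations with coordinate graph $H$.*

| $H$ | Best count from covers | $K_q$ |
|---|---|---|
| Blocks of size $r$ | $nm/r$ | $nm/r$ |
| Five-cycle | $2n$ | $5n/2$ |
| Typical random graph of density $1/2$ | at most $2n\log_2m$ | at least $nm/(2\log_2m)$ |

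## 3 RESIDUAL FIELDS, CLIQUE WEIGHTS, AND ROBUST ESTIMATION

### 3.1 Target risk and minimax radius

Let $(X_v)_{v\in\mathcal V}$ be real random variables, with $|\mathcal V|=N$. As in Anonymous (2027), $G$ is *valid* if $X_S$ and $X_T$ are independent whenever $S,T$ are disjoint and no edge joins them. We write $\Gamma[v]$ and $\Gamma[S]$ for closed neighborhoods, $\Delta=\max_v|\Gamma[v]|$, and $\omega$ for the clique number. The target is $R=N^{-1}\sum_v\mathbb EX_v$, and we assume

$$\mathbb E|X_v-R|^q\le V_q\qquad\text{for every }v. \tag{3}$$

**Definition 1 (Minimax radius).** The radius $r(G,\delta)$ is the infimum of the $r$ for which some estimator satisfies $\mathbb P(|\widehat R-R|>r)\le\delta$ under every law that obeys (3) and has $G$ valid. The radius $r_0(G,\delta)$ is defined in the same way for laws whose entries all have mean $R$.

Throughout, $\delta\le1/4$, $L=\log(1/\delta)$ and $M=N/L$.

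A *packing* is a vector $z\ge0$ with $\sum_{v\in Q}z_v\le1$ for every clique $Q$. The largest value of $\sum_vz_v$ is denoted by $\alpha^*(G)$. By linear programming duality, this is the fractional clique cover number.

**Proposition 1 (Properties of the count).** *For every graph,*

$$K_q(G)^{1-q}=\min_{z\text{ a packing}}N^{-q}\sum_vz_v^{1-q}, \tag{4}$$

*and $\max\{N/\omega,\ N^{\rm frac}_{{\rm eff},q}\}\le K_q(G)\le\alpha^*(G)\le N$. For strong products, $K_q(G\boxtimes H)=K_q(G)K_q(H)$.*

### 3.2 Clique-weighted Catoni estimation

Put

$$b_q=\sup_{x>0}\frac{\sqrt{1+x^2}-1}{x^q}=(2-q)^{1-q/2}q^{-q/2}(q-1)^{q-1},\qquad \sigma_q=((q-1)b_q)^{-1/q}.$$

The supremum is attained when $\sqrt{1+x^2}=1/(q-1)$, and substitution gives $(1+b_q\sigma_q^q)/\sigma_q=c_q$.

Let $\psi(x)=\operatorname{arcsinh}x$ for $|x|\le b_q^{-1/(q-1)}$, extended continuously by constants. This score is odd and bounded, and

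$$|\psi(x)|\le|x|,\qquad e^{\psi(x)}\le1+x+b_q|x|^q. \tag{5}$$

To check the second inequality, use $e^{\operatorname{arcsinh}x}=x+\sqrt{1+x^2}$, and note that the right side is at least 1 for $x\le-b_q^{-1/(q-1)}$.

Rescale so that $V_q=1$, and fix $\eta\in(0,1/2)$.

- For $r$, take a minimizer $z^*$ in (4) and set $z_v=(1-\eta)z_v^*+\eta/\omega$, $g_v=1/(Nz_v)$ and $K=K_q(G)$.
- For $r_0$, take a packing $z$ of total weight $\alpha^*(G)$ and set $g_v=1/\alpha^*(G)$ and $K=\alpha^*(G)$.

With $\nu=\sigma_qL^{1/q}K^a$ and a provisional center $c$, define

$$Y_v=\psi\big(\nu g_v(X_v-c)\big),\qquad \widehat R(c)=c+\frac1\nu\sum_{v\in\mathcal V^*}z_vY_v. \tag{6}$$

The set $\mathcal V^*$ is obtained by deleting the neighborhoods of certain unlikely patterns of large scores (Appendix C.1). Appendix D explains how to choose $c$.

## 4 EXACT EVIDENCE COUNTS AND RISK GUARANTEES

**Theorem 1 (Exact evidence law).** *Fix $q\in(1,2)$ and $0<\gamma<2/q-1$. There is $\kappa>0$ with the following property. Along any sequence of pairs $(G,\delta)$ with*

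$$M\to\infty,\qquad\Delta\le M^\gamma,\qquad\omega\le M^\kappa,$$

*we have*

$$r(G,\delta)\asymp V_q^{1/q}\Big(\frac{L}{K_q(G)}\Big)^a,\qquad r_0(G,\delta)\asymp V_q^{1/q}\Big(\frac{L}{\alpha^*(G)}\Big)^a.$$

*If also $\delta\to0$, the ratio of each left side to its right side converges to $c_q$.*

The graph may be connected and irregular. For bounded-degree graphs, the theorem covers every $\delta$ with $\log(1/\delta)=o(N)$. The upper and lower bounds are proved in Appendices D and E.

### 4.1 Rare events cluster in cliques

A graph is a disjoint union of cliques exactly when it has no induced three-vertex path. The next theorem says that rare events seldom form such paths.

**Theorem 2 (Clique clustering).** *Let $\mathcal A\subseteq\mathcal V$ be a random set whose indicators have $G$ as a valid graph, with $\mathbb P(v\in\mathcal A)\le p$ for all $v$. Suppose that $0<u\le1$ and an integer $k\ge2$ satisfy $\Delta p\le u^2$ and $u^k\le p$. For every vertex $j$, the expected number of induced three-vertex paths in $\mathcal A$ with endpoint $j$ is at most*

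$$23\,(\omega+1)^{2k^3}\,u\,p.$$

Independence of the two endpoints gives the bound $\Delta^2p^2$, which is $o(p)$ only when $p\ll\Delta^{-2}$. Theorem 2 gives $o(p)$ at $p=\Delta^{-1-\epsilon}$ for every $\epsilon>0$, provided $\omega$ is at most a small power of $\Delta$. This is what allows Theorem 1 to reach the exponent $2/q-1$, which exceeds $1/2$ when $q<4/3$.

The proof tilts the law by forcing a large random independent set into $\mathcal A$. If induced paths from $j$ were common, the tilt would activate many neighbors of $j$. Ramsey's theorem would then produce more active independent sets next to $j$ than their probabilities allow. Appendix B has the details.

**Theorem 3 (Trimmed Finner inequality).** *Fix $q\in(1,2)$, $0<\gamma<2/q-1$ and $B\ge1$. There are $\kappa,\rho_0>0$ with the following property. Let $G$ be valid for $(Y_v)$, and suppose that*

$$|Y_v|\le B,\qquad\mathbb E|Y_v|^q\le\rho\le\rho_0,\qquad\Delta\le\rho^{-\gamma},\qquad\omega\le\rho^{-\kappa}.$$

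*There is a set $\mathcal V^*$, determined by $G$, these parameters and $(|Y_v|)$, such that for every packing $z$ and every $x>0$, with probability at least $1-e^{-x}$,*

$$\sum_{v\in\mathcal V^*}z_vY_v\le\sum_{v\in\mathcal V}z_v(\mathbb Ee^{Y_v}-1)+(1+\rho^\kappa)(x+N\rho^{1+\kappa}).$$

With independent latent sources, Finner's inequality gives this bound without trimming or error terms. Appendix C proves the theorem without such sources.

### 4.2 Two dependence axes and model selection

Write $nH$ for $n$ disjoint copies of a coordinate graph $H$ on $m$ vertices. Proposition 1 gives $K_q(nH)=nK_q(H)$. Theorem 1 therefore applies to *every* coordinate graph when $n/L\to\infty$ and $m$ is at most a small power of $n/L$. If observations also have a dependency graph and the strong product is valid, the spatial and temporal counts multiply exactly.

Replacing every vertex by the same number of mutually adjacent twins changes neither the count nor the radius. One direction averages the twins, and the other copies the entry. Equal blocks of any size are thus covered as well.

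For a finite candidate set $\Theta$, run the estimator at level $\delta/|\Theta|$. The candidate with the smallest estimate then has excess risk at most twice the resulting radius.

## 5 WHEN IS DEPENDENCE FREE? LOWER BOUNDS AND PHASE LAWS

The lower bound in Theorem 1 comes from signed shocks that arrive as a Poisson process. Each shock hits a clique drawn from the maximizer in (1). Two laws differ in the bias of the signs, and they agree on all outcomes with equally many positive and negative shocks.

At larger degrees, Gaussian dependence creates a second obstruction, even without large cliques.

**Theorem 4 (Gaussian obstruction).** *For every $\epsilon>0$ there is $C_\epsilon$ such that, for every $m\ge2$, some graph $H$ on $m$ vertices has $\omega(H)\le C_\epsilon\log m$ and*

$$r(nH,\delta)\ge r_0(nH,\delta)\ge c\,V_q^{1/q}m^{-\epsilon}\sqrt{L/n}$$

*for all $n$ and all $\delta\le1/4$. Here $c>0$ is absolute.*

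**Corollary 1 (Resolution phase law).** *Fix $\gamma\in(0,1)$. Among sequences with $M\to\infty$, $\Delta\le M^\gamma$ and $\omega=M^{o(1)}$, the worst-case minimax radius is*

$$V_q^{1/q}\,M^{-\min\{1-1/q,\ (1-\gamma)/2\}+o(1)}.$$

*In particular, Theorem 1 fails for every $\gamma\in(2/q-1,1)$.*

On copies of a typical random graph with $M^\gamma$ vertices, the cover bounds give only the exponent $(1-\gamma)(1-1/q)$. This is strictly smaller than both exponents in the corollary.

The restriction $q<2$ is essential even at bounded degree. On the five-cycle, take standard Gaussians with correlation $(\sqrt5-1)/2$ on edges and zero on nonedges. Then $n$ copies are worth only $\sqrt5\,n$ observations, the value of Lovász's (1979) theta function, which is less than $5n/2$. The same field violates Finner's inequality for $z_v=1/2$.

**Corollary 2 (Hardness of the optimal radius).** *Fix $q\in(1,2)$ and $0<\epsilon<a$. Given $H$ on $m$ vertices and $n$ in unary, it is NP-hard to approximate $r(nH,1/4)$ within a factor $m^{a-\epsilon}$.*

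## 6 ASSUMPTIONS AND SCOPE

The graph, $q$ and $V_q$ are known. Condition (3) is entrywise. It implies the class-averaged condition of Anonymous (2027) for every coloring, with $2^qV_q$ in place of $V_q$. The constant $c_q$ is identified as $\delta\to0$; at fixed $\delta$ we determine the order.

The degree exponent in Theorem 1 is sharp. We do not know whether the restriction on $\omega$ can be removed, so Theorem 1 does not settle graphs with arbitrary large overlapping cliques. The value of $\kappa$ is not optimized, and the error terms may decay slowly. Given the weights $z$ and the clique number, the estimator runs in polynomial time for fixed $q$ and $\gamma$.

## 7 CONCLUSION

Under a $q$-th moment bound with $q<2$, the evidence in a sparse residual field is determined by the sets of entries that one shock can affect together. The count $K_q$ measures this exactly. When cliques are small, it remains exact for all degree exponents below $2/q-1$, and Gaussian dependence takes over beyond that point.

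## REFERENCES

Anonymous. The statistical value of resolution in heavy-tailed dependent residual fields. ICLR submission, 2027.

S. Bhatt, G. Fang, P. Li, and G. Samorodnitsky. Nearly optimal Catoni's M-estimator for infinite variance. *ICML*, 2022.

O. Catoni. Challenging the empirical mean and empirical variance: A deviation study. *Ann. Inst. H. Poincaré Probab. Statist.*, 48, 2012.

L. Devroye, M. Lerasle, G. Lugosi, and R. I. Oliveira. Sub-Gaussian mean estimators. *Ann. Statist.*, 44, 2016.

P. Erdős and L. Lovász. Problems and results on 3-chromatic hypergraphs and some related questions. In *Infinite and Finite Sets*, 1975.

P. Erdős and G. Szekeres. A combinatorial problem in geometry. *Compositio Math.*, 2, 1935.

U. Feige. Randomized graph products, chromatic numbers, and the Lovász ϑ-function. *Combinatorica*, 17, 1997.

H. Finner. A generalization of Hölder's inequality and some probability inequalities. *Ann. Probab.*, 20, 1992.

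P. Frankl and R. M. Wilson. Intersection theorems with geometric consequences. *Combinatorica*, 1, 1981.

S. Janson. New versions of Suen's correlation inequality. *Random Structures & Algorithms*, 13, 1998.

S. Janson. Large deviations for sums of partly dependent random variables. *Random Structures & Algorithms*, 24, 2004.

K. Lee, H. Yang, S. Lim, and S. Oh. Optimal algorithms for stochastic multi-armed bandits with heavy tailed rewards. *NeurIPS*, 2020.

L. Lovász. On the Shannon capacity of a graph. *IEEE Trans. Inform. Theory*, 25, 1979.

C. Pelekis, J. Ramon, and Y. Wang. Hölder-type inequalities and their applications to concentration and correlation bounds. arXiv:1511.07204, 2015.

A. D. Scott and A. D. Sokal. The repulsive lattice gas, the independent-set polynomial, and the Lovász local lemma. *J. Stat. Phys.*, 118, 2005.

B. P. G. van Parys and B. Zwart. Optimal estimators for heavy-tailed mean estimation via convex analysis. arXiv:2606.27899, 2026.

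Y. Wang, J. Ramon, and Z.-C. Guo. Learning from networked examples. arXiv:1405.2600, 2014.

D. Zuckerman. Linear degree extractors and the inapproximability of max clique and chromatic number. *Theory of Computing*, 3, 2007.

## A PROOF OF PROPOSITION 1

For a clique distribution $\pi$ and a positive packing $z$, we have $\sum_vz_v\pi_v\le1$. Hölder's inequality gives

$$\sum_v\pi_v^a=\sum_v(z_v\pi_v)^az_v^{-a}\le\Big(\sum_vz_v^{1-q}\Big)^{1/q}.$$

At a maximizer of (1), every $\pi_v$ is positive, since $x^a$ has infinite slope at zero. Moving $\pi$ toward the point mass on a clique $Q$ shows that $\sum_{v\in Q}\pi_v^{-1/q}\le\sum_i\pi_i^a$. Thus $z_v=\pi_v^{-1/q}/\sum_i\pi_i^a$ is a packing. It attains equality above, which proves (4).

The packing $z_v=1/\omega$ gives $K_q\ge N/\omega$. An optimal fractional clique cover can be made exact by passing to subcliques. After normalization it has $\pi_v=1/\alpha^*$ for all $v$, so $K_q\le\alpha^*$.

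For an exact fractional cover by independent sets $I_j$ with weights $\lambda_j$, the count of Anonymous (2027) is $(N/\sum_j\lambda_j|I_j|^{1/q})^{1/a}$. Since $\sum_{v\in I_j}\pi_v\le1$,

$$\sum_v\pi_v^a=\sum_j\lambda_j\sum_{v\in I_j}\pi_v^a\le\sum_j\lambda_j|I_j|^{1/q}.$$

Hence that count is at most $K_q$. It is also at most the independence number, because $\sum_j\lambda_j|I_j|=N$. This gives the upper bounds on cover counts in Table 1.

Finally, a product of cliques is a clique of $G\boxtimes H$, and every clique of $G\boxtimes H$ lies in such a product. Taking product distributions in (1) and product packings in (4) proves multiplicativity. ∎

## B PROOF OF THEOREM 2

Write $\bar\omega=\omega+1$ and $p_v=\mathbb P(v\in\mathcal A)$. By the Ramsey bound of Erdős and Szekeres (1935), any $\binom{\omega+s-1}{s-1}\le\bar\omega^s$ vertices of $G$ contain an independent set of size $s$. Consequently, for every fixed set $T$,

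$$\mathbb P(|\mathcal A\cap T|>\bar\omega^s)\le(|T|p)^s. \tag{7}$$

**The tilt.** Put $\lambda=1/u$ and $W=\mathcal V\setminus\Gamma[j]$. Below, $I$ always denotes an independent set. Let $Z_U=\sum_{I\subseteq U}\prod_{v\in I}\lambda p_v$, and note that $Z_U\le e^{\lambda p|T|}Z_{U\setminus T}$. Define

$$\langle h\rangle=Z_W^{-1}\,\mathbb E\Big[\mathbf 1_{j\in\mathcal A}\sum_{I\subseteq\mathcal A\cap W}\lambda^{|I|}h(\mathcal A,I)\Big].$$

Validity gives $\langle1\rangle=p_j$. Let $D=D(\mathcal A,I)$ be the set of neighbors of $j$ that lie in $\mathcal A$ and have exactly one neighbor in $I$. We bound $\langle|D|\rangle$ from both sides.

**Lower bound.** Let $e_j$ be the expected number of paths in the theorem. Suppose $i\in D$, and let $l$ be its neighbor in $I$. Then $j,i,l$ is an induced path, and $I\setminus\{l\}$ can be any independent subset of $\mathcal A\cap W\setminus\Gamma[\{i,l\}]$. That subset has no edge to $\{j,i,l\}$. Summing over induced paths and using validity,

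$$\langle|D|\rangle=\lambda\sum_{i,l}\mathbb P(j,i,l\in\mathcal A)\frac{Z_{W\setminus\Gamma[\{i,l\}]}}{Z_W}\ge\lambda e^{-2\lambda p\Delta}e_j\ge\frac{e_j}{e^2u}. \tag{8}$$

**Upper bound.** Let $h_k$ count the independent $k$-subsets of $D$. Deleting one vertex from each leaves at most $\bar\omega^k$ vertices, so $|D|\le\bar\omega^k+h_k$.

For such a subset $S$, let $\phi:S\to I$ send each vertex to its unique neighbor in $I$. The set $I\setminus\phi(S)$ is disjoint from $\{j\}\cup S\cup\phi(S)$ and has no edge to it. For fixed $S$ and $\phi$, summing over $I\setminus\phi(S)$ therefore contributes a factor at most $Z_W$. Since $\lambda^{|\phi(S)|}\le\lambda^k$,

$$\langle h_k\rangle\le\lambda^k\sum_S\mathbb E\Big[\mathbf 1_{S\subseteq\mathcal A}\prod_{i\in S}|\mathcal A\cap\Gamma[i]|\Big],$$

where $S$ ranges over the at most $\Delta^k$ independent $k$-subsets of $\Gamma[j]$.

Apply (7) with $s=k^2+k$. Each expectation is at most $p^k\bar\omega^{ks}+k\Delta^ku^{2s}$. Using $\Delta p\le u^2$ and $\Delta\le1/p\le u^{-k}$, we get

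$$\langle h_k\rangle\le u^{-k}\big(u^{2k}\bar\omega^{ks}+ku^{2s-2k^2}\big)=u^k(\bar\omega^{ks}+k)\le2p\,\bar\omega^{2k^3}.$$

Hence $\langle|D|\rangle\le3p\,\bar\omega^{2k^3}$. Together with (8) and $3e^2<23$, this proves the theorem. ∎

## C PROOF OF THEOREM 3

### C.1 Parameters and trimming

Set $\epsilon=2/q-1-\gamma$ and

$$\zeta=\min\{a,\epsilon/2\},\qquad\xi=\min\{a(2-q)/8,\epsilon/2\},\qquad s=\lceil6/\zeta\rceil,$$

$$\tau=\rho^{a/8},\qquad p=\rho\tau^{-q},\qquad\theta=\rho^{-\kappa}.$$

The degree assumption gives $\Delta\le1/\rho$ and

$$p\le\rho^{1-a/4},\qquad\Delta p\le\rho^a,\qquad\Delta\rho^{1/q}\le\rho^{a+\epsilon}. \tag{9}$$

Constants $C$ depend only on $(q,\gamma,B)$, and $x\lesssim y$ means $x\le C\bar\omega^Cy$. We choose $\kappa\le\xi/2$ and then $\rho_0$ at the end, so small that each of the finitely many factors $C\bar\omega^C\theta^2$ below is at most $\rho^{-\xi/2}$.

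Let $\mathcal A_t=\{v:|Y_v|>t\}$ and $\mathcal A=\mathcal A_\tau$. Markov's inequality gives $\mathbb P(v\in\mathcal A_t)\le\rho t^{-q}$.

A *level* is a number $t=2^{-i}\tau\ge\rho^{1/q}$ with $i\ge0$ an integer. There are at most $1/\rho$ levels. For each level $t$ and vertex $v$, partition $\Gamma[v]$ into as few *pieces* as possible of size at most $\max\{1,\rho^{\zeta-1}t^q\}$. There are at most $1+2\Delta\rho^{1-\zeta}t^{-q}$ pieces. By (9), there is only one when $t=\tau$.

A *pattern* is a set $J$ together with an event $E_J$ determined by $Y_J$. We use two kinds.

- A *crowd* is an independent $s$-set $J$ inside a piece of level $t$, with $E_J=\{J\subseteq\mathcal A_t\}$.
- A *path* is an induced three-vertex path $J$, with $E_J=\{J\subseteq\mathcal A\}$.

The crowds in one piece have total probability at most $\rho^{\zeta s}\le\rho^6$. Thus the crowds containing a given vertex have total probability at most $\rho^4$.

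Theorem 2, with $u=\rho^{a/2}$ and $k=\lceil2/a\rceil$, shows that the paths with a given endpoint have total probability $\lesssim up\le\rho^{1+a/4}$. By (7), the paths with a given middle vertex have total probability at most $p\bar\omega^{2s}+\Delta^2\rho^6\lesssim p$. It follows that

$$\sum_{\substack{\text{crowds }J\\\text{meeting }\Gamma[v]}}\mathbb P(E_J)\le\rho^3,\qquad\sum_{J\text{ meeting }\Gamma[v]}\mathbb P(E_J)\lesssim\rho^a,\qquad\sum_J\mathbb P(E_J)\lesssim N\rho^{1+a/4}. \tag{10}$$

Call $U\subseteq\mathcal V$ *light* if no crowd contained in $U$ occurs, and *clean* if no pattern contained in $U$ occurs. Both properties depend only on $Y_U$ and pass to subsets.

Choose greedily, in a fixed order, a maximal family $\mathcal J$ of occurring patterns that are pairwise disjoint and have no edges between them. Set

$$\mathcal V^*=\mathcal V\setminus\bigcup_{J\in\mathcal J}\Gamma[J].$$

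By maximality, $\mathcal V^*$ is clean.

### C.2 Local events under a tilt

Write $U_v=U\setminus\Gamma[v]$.

**Lemma 1.** *For each $U$, let $\Pi_U\ge0$ be a bounded function of $Y_U$ that is positive exactly when $U$ is clean. Suppose that $|\log(\Pi_U/\Pi_{U_v})|\le b:=2sB$ for every $v\in\mathcal V$ whenever $U$ is clean. Put $F_U=\mathbb E\Pi_U$. Then*

$$F_{U_v}\le2e^bF_U,\qquad\mathbb E[h\Pi_U]\le(2e^{2b})^s\,\mathbb E[h]\,F_U$$

*for every $h\ge0$ depending on at most $s$ entries. The same holds with "light" in place of "clean".*

*Proof.* The first inequality for all subsets of $U$ implies the second for $U$. Indeed, if $h$ depends on $Y_J$, then $\Pi_U\le e^{sb}\Pi_{U\setminus\Gamma[J]}$, and the right side is independent of $h$.

We prove the first inequality by induction on $|U|$. We may assume $U_v\ne U$. If $U_v$ is clean and $U$ is not, some pattern meeting $\Gamma[v]$ occurs. Hence

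$$\Pi_{U_v}\le e^b\Pi_U+\sum_{J\text{ meeting }\Gamma[v]}\mathbf 1_{E_J}\Pi_{U_v}.$$

By the second inequality for $U_v$ and (10), the sum has expectation at most $F_{U_v}/2$ when $\rho_0$ is small. Rearranging completes the induction. For light sets, use only crowds. ∎

### C.3 Large scores

Put $f_v=z_v(e^{Y_v}-1)\mathbf 1_{v\in\mathcal A}$. If $U$ is clean, the components of $G[\mathcal A\cap U]$ are cliques. Each $\Gamma[v]$ meets fewer than $s$ of them, since otherwise a crowd occurs. For $0\le t\le1$, define

$$\Pi_U(t)=\mathbf 1_{U\text{ clean}}\prod_Q\Big(1+t\sum_{v\in Q}f_v\Big),$$

where $Q$ ranges over these components. Since $z$ is a packing, each factor is a convex combination of 1 and the numbers $e^{Y_v}$. It lies in $[e^{-B},e^B]$, so Lemma 1 applies for each $t$. Convexity also gives

$$\mathbf 1_{U\text{ clean}}\exp\Big(\sum_{v\in\mathcal A\cap U}z_vY_v\Big)\le\Pi_U(1).$$

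If $U$ is clean and $v\in\mathcal A\cap U$, deleting $\Gamma[v]$ removes exactly the component of $v$. Therefore

$$\Pi_U'=\sum_{v\in U}f_v\mathbf 1_{U\text{ clean}}\Pi_{U_v}.$$

We first remove the indicator. Suppose that $v\in\mathcal A$, that $U_v$ is clean, and that $U$ is not. Then a pattern meeting $\Gamma[v]$ occurs. If it is a path, the component of $v$ in $G[\mathcal A]$ is not complete. Every vertex of a connected noncomplete graph lies on an induced three-vertex path, so an occurring path contains $v$ itself.

The error at $v$ is thus witnessed by a crowd meeting $\Gamma[v]$ or by a path containing $v$. Each path is used by at most three vertices. Lemma 1, (10), and the independence of $f_v$ and $\Pi_{U_v}$ give

$$\Big|F_U'-\sum_{v\in U}\mathbb E[f_v]\,F_{U_v}\Big|\lesssim N\rho^{1+a/4}F_U.$$

Next, $\Pi_U=\Pi_{U_v}$ unless $\Gamma[v]$ meets $\mathcal A$ or meets an occurring crowd. Also $|\Pi_U-\Pi_{U_v}|\le e^b\Pi_{U_v}$. Lemma 1 gives $|F_{U_v}-F_U|\le C(\Delta p+\rho^3)F_U\le C\rho^aF_U$. Since $|\mathbb Ef_v|\le e^Bp$, we obtain

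$$F_U'\le\Big(\sum_{v\in U}\mathbb Ef_v+C\bar\omega^CN\rho^{1+a/4}\Big)F_U.$$

Integrating from $F_U(0)\le1$ and using $\xi\le a/4$,

$$\mathbb E\Big[\mathbf 1_{U\text{ clean}}\exp\sum_{v\in\mathcal A\cap U}z_vY_v\Big]\le\exp\Big(\sum_{v\in U}\mathbb Ef_v+C\bar\omega^CN\rho^{1+\xi}\Big). \tag{11}$$

### C.4 Small scores

Put $y_v=Y_v\mathbf 1_{v\notin\mathcal A}$ and $\mu_v=\mathbb Ey_v$, so that $|\mu_v|\le\mathbb E|y_v|\le\rho^{1/q}$. Let $S_U=\sum_{v\in U}z_v(y_v-\mu_v)$ and $\beta=\rho^{a+\epsilon/2}$.

Suppose $U$ is light. By the Ramsey bound, each piece of level $t$ contains at most $\bar\omega^s$ vertices of $\mathcal A_t\cap U$. Rounding $t$ down to a level gives

$$|\mathcal A_t\cap U\cap\Gamma[v]|\lesssim1+\Delta\rho^{1-\zeta}t^{-q}\qquad(2\rho^{1/q}<t\le\tau).$$

For smaller $t$ we use the bound $\Delta$. Integrating over $t\in(0,x)$ and using (9) and $q>1$,

$$\sum_{i\in U\cap\Gamma[v]}\min\{|Y_i|,x\}\lesssim x+\beta\qquad(0\le x\le\tau). \tag{12}$$

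Let $W_v=S_{U\cap\Gamma[v]}$. Taking $x=\tau$ gives $|W_v|\lesssim\tau$, so $\theta|W_v|\le1$ for every $v\in\mathcal V$. Next, charge each product $|y_v||y_i|$ to its larger factor and apply (12) with $x$ equal to that factor. Since $\Delta\rho^{1/q}\le\beta$, this gives

$$\sum_{v\in U}|y_v-\mu_v|\,|W_v|\lesssim\sum_{v\in U}\big(y_v^2+\beta|y_v|+\beta\rho^{1/q}\big). \tag{13}$$

Each summand on the right depends on one entry. Its expectation is at most $\rho\tau^{2-q}+2\rho^{1+\epsilon/2}\le3\rho^{1+\xi}$. This is the step that requires $\gamma<2/q-1$.

Now take $\Pi_U(t)=\mathbf 1_{U\text{ light}}e^{t\theta S_U}$ for $0\le t\le1$. Lemma 1 applies, because $\theta|W_v|\le1$. Since $y_v-\mu_v$ is centered and independent of $\Pi_{U_v}$,

$$F_U'=\theta\sum_{v\in U}z_v\,\mathbb E\big[(y_v-\mu_v)(\Pi_U-\Pi_{U_v})\big].$$

Moreover,

$$|\Pi_U-\Pi_{U_v}|\le2\theta|W_v|\Pi_U+\sum_{\text{crowds }J\text{ meeting }\Gamma[v]}\mathbf 1_{E_J}\Pi_{U_v}.$$

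Lemma 1, (10) and (13) yield $F_U'\lesssim\theta^2N\rho^{1+\xi}F_U$. Clean sets are light, so integration gives

$$\mathbb E\Big[\mathbf 1_{U\text{ clean}}\exp\Big(\theta\sum_{v\in U}z_vy_v\Big)\Big]\le\exp\Big(\theta\sum_{v\in U}z_v\mu_v+C\bar\omega^C\theta^2N\rho^{1+\xi}\Big). \tag{14}$$

### C.5 Summing over the deleted patterns

Let $T_1=\sum_{v\in\mathcal V^*\cap\mathcal A}z_vY_v$ and $T_2=\sum_{v\in\mathcal V^*}z_vy_v$.

Fix a possible family $\mathcal J$, and let $U$ be the set it leaves. This family can be selected only if all its patterns occur and $U$ is clean. By validity, the events $E_J$ for $J\in\mathcal J$ and the vector $Y_U$ are mutually independent. By (9), deleting one $\Gamma[J]$ changes each of $\sum_v\mathbb Ef_v$ and $\theta\sum_vz_v\mu_v$ by at most 1.

We can therefore sum (11) and (14) over $\mathcal J$, with the sums on their right sides extended to all of $\mathcal V$, at the cost of a factor

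$$\sum_{\mathcal J}\prod_{J\in\mathcal J}e\,\mathbb P(E_J)\le\exp\Big(e\sum_J\mathbb P(E_J)\Big).$$

By (10) and the choice of $\kappa$ and $\rho_0$,

$$\log\mathbb Ee^{T_1}\le\sum_v\mathbb Ef_v+N\rho^{1+\kappa},\qquad\log\mathbb Ee^{\theta T_2}\le\theta\sum_vz_v\mu_v+N\rho^{1+\kappa}.$$

Since $y\le e^y-1$, we have $\mathbb Ef_v+z_v\mu_v\le z_v(\mathbb Ee^{Y_v}-1)$. Hölder's inequality with exponents $1+1/\theta$ and $1+\theta$ now gives

$$\log\mathbb E\exp\left(\frac{T_1+T_2-\sum_vz_v(\mathbb Ee^{Y_v}-1)}{1+\rho^\kappa}\right)\le N\rho^{1+\kappa}.$$

Markov's inequality completes the proof. ∎

## D UPPER BOUND IN THEOREM 1

Take $V_q=1$, fix $\eta$, and use either set of weights from Section 3.2. In both cases $z$ is a packing, $N/\omega\le K\le N$, and

$$\sum_vz_vg_v\,\mathbb E(X_v-c)=R-c,\qquad\sum_vz_vg_v^q\le\frac{K^{1-q}}{1-\eta},\qquad g_v\le\frac{\omega}{\eta N}.$$

**A fixed center.** Suppose $|c-R|\le5$, and put $h=1+|c-R|$. Then $\|X_v-c\|_q\le h$. By (5), the scores in (6) satisfy

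$$\mathbb E|Y_v|^q\le\rho:=\Big(\frac{6\sigma_q}{\eta}\Big)^q\frac{\omega^2}M,\qquad\sum_vz_v(\mathbb Ee^{\pm Y_v}-1)\le\pm\nu(R-c)+\frac{b_q\sigma_q^qh^q}{1-\eta}L.$$

Choose $\gamma'\in(\gamma,2/q-1)$, and let $\kappa'$ be given by Theorem 3 for $\gamma'$ and $B=\max\{1,\|\psi\|_\infty\}$. If $\kappa$ is small enough, independently of $\eta$, then for large $M$ we have $\Delta\le\rho^{-\gamma'}$, $\omega\le\rho^{-\kappa'}$ and $N\rho^{1+\kappa'}=o(L)$.

Apply Theorem 3 to $Y$ and $-Y$, which have the same trimmed set, with $x=(1+\eta)L$. With probability at least $1-2e^{-(1+\eta)L}$,

$$|\widehat R(c)-R|\le\frac1{\sigma_q}\Big(1+\eta+\frac{b_q\sigma_q^qh^q}{1-\eta}+o(1)\Big)\Big(\frac LK\Big)^a. \tag{15}$$

**Choosing the center.** If $L$ exceeds a constant $L_0(\eta)$, then (15) holds at all points of $\eta\mathbb Z\cap[R-5,R+5]$ with probability at least $1-\delta/2$.

The graph has an independent set of size at least $N/\Delta\ge LM^{1-\gamma}$. Each entry is within 4 of $R$ with probability at least $3/4$. By Hoeffding's inequality, the median on this set is within 4 of $R$, except with probability $e^{-N/(8\Delta)}\le\delta/2$.

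Round this median to $c_1\in\eta\mathbb Z$, round $\widehat R(c_1)$ to $c_2\in\eta\mathbb Z$, and output $\widehat R(c_2)$. Since $L/K\le\omega/M\to0$, (15) gives $|c_2-R|\le\eta$ for large $M$. The output then satisfies (15) with $h\le1+\eta$. When $\delta\to0$, letting $\eta\downarrow0$ gives the constant $c_q$.

For the bound up to constants, fix $\eta=1/4$ and run the estimator with $\max\{L,L_0\}$ in place of $L$. ∎

## E LOWER-BOUND AND PHASE-LAW PROOFS

**Lower bound in Theorem 1.** Take $V_q=1$. For $r$, let $\pi$ maximize (1) and put $K=K_q$. For $r_0$, choose $\pi$ with $\pi_v=1/\alpha^*$ for all $v$ and put $K=\alpha^*$. Let $u=\sqrt{q(2-q)}$, $\lambda>0$ and $x_v=\lambda\pi_v$.

Under $P_\pm$, attach to each clique $Q$ two Poisson variables $A_Q$ and $B_Q$ with means $\lambda\pi(Q)(1\pm u)/2$ and $\lambda\pi(Q)(1\mp u)/2$. All these variables are independent. Set

$$X_v=(x_v+x_v^2)^{-1/q}\sum_{Q\ni v}(A_Q-B_Q).$$

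No clique meets two disjoint sets that have no edge between them, so $G$ is valid. The sum is integer-valued with second moment at most $x_v+x_v^2$, so $\mathbb E|X_v|^q\le1$. In the construction for $r_0$, all entries have the same law.

The risks under the two laws are $\pm d$, where $d=uN^{-1}\sum_vx_v^a(1+x_v)^{-1/q}$. Since $x^a(1+x)^{-1/q}\ge x^a-x$ and $\sum_v\pi_v\le\omega$,

$$u\big((\lambda/K)^a-\lambda\omega/N\big)\le d\le u(\lambda/K)^a.$$

For $\lambda=O(L)$ and $\kappa<1/2$, this gives $d=(1+o(1))u(\lambda/K)^a\to0$. Dividing the field by $1+d$ enforces (3).

The two laws of $(A_Q,B_Q)_Q$ agree on the event $\sum_QA_Q=\sum_QB_Q$. With $y=\lambda\sqrt{1-u^2}/2=\lambda(q-1)/2$, this event has probability

$$e^{-\lambda}\sum_{k\ge0}\frac{y^{2k}}{k!^2}=e^{-(2-q)\lambda}\sum_k\mathbb P(\mathrm{Poi}(y)=k)^2\ge\frac{e^{-(2-q)\lambda}}{4(1+\lambda)}.$$

The last step uses Cauchy–Schwarz and $\mathbb P(\mathrm{Poi}(y)\le2y)\ge1/2$. Under one of the two laws, any estimator errs by at least $d/(1+d)$ with at least half the probability of this event.

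For $\lambda=(1-\eta)L/(2-q)$ and large $L$, this exceeds $\delta$. Since $u(2-q)^{-a}=c_q$, letting $\eta\downarrow0$ gives the sharp constant. For bounded $L$, take $\lambda=1/2$. The error probability is then at least $e^{-1/2}/2>1/4$, which gives the stated order. ∎

**Proof of Theorem 4.** We use the following theorem of Frankl and Wilson (1981). If $\ell$ is prime, a family of $(2\ell-1)$-subsets of an $h$-set in which no two meet in exactly $\ell-1$ points has at most $\binom h{\ell-1}$ members.

Take $h=\lfloor7\ell/2\rfloor$. Let $H_0$ have these subsets as vertices, with distinct $S,T$ adjacent unless $|S\cap T|=\ell-1$. Then

$$g:=\frac{|H_0|}{\omega(H_0)}\ge\binom h{2\ell-1}\Big/\binom h{\ell-1}\longrightarrow\infty\qquad(\ell\to\infty).$$

The matrix $\Sigma_{ST}=(|S\cap T|-\ell+1)/\ell$ has unit diagonal and vanishes on nonedges. The numbers $|S\cap T|-(2\ell-1)^2/h$ form the Gram matrix of the centered indicator vectors. Hence $\Sigma\succeq\frac18\mathbf 1\mathbf 1^\top$ for $\ell\ge8$. Fix $\ell\ge8$ with $g^{2\epsilon}\ge8$.

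Put $t=\lceil\log_gm\rceil$, and give $m$ vertices independent uniform labels in $H_0^t$. Join two vertices if their labels are equal or adjacent in every coordinate. The labels of a clique lie in a product of cliques of $H_0$. There are at most $2^{t|H_0|}$ such products, each of probability at most $1/m$. A given product contains $k$ or more labels with probability at most $1/k!$. Some labeling therefore gives a graph $H$ with $\omega(H)\le C_\epsilon\log m$.

The entrywise product of the $t$ copies of $\Sigma$, evaluated at the labels, has unit diagonal and vanishes on nonedges of $H$. By the Schur product theorem it dominates $8^{-t}\mathbf 1\mathbf 1^\top$. A Gaussian field with this covariance and common mean $R$ satisfies (3) with $V_q=1$ and has $H$ valid.

Moreover, $n$ copies of the field can be simulated from $n$ independent $\mathcal N(R,8^{-t})$ variables by adding independent noise. The Gaussian two-point bound gives

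$$r_0\ge8^{-t/2}\,\Phi^{-1}(1-\delta)/\sqrt n\ge c\,m^{-\epsilon}\sqrt{L/n}.\qquad∎$$

**Proof of Corollary 1.** Condition (3) implies the same condition for every $q'\in(1,q]$, with the same scale $V_q^{1/q}$. Apply Theorem 1 with $q'<2/(1+\gamma)$, $q'\le q$, and use $K_{q'}\ge N/\omega$. Letting $q'$ approach $\min\{q,2/(1+\gamma)\}$ gives the upper bound.

Edgeless graphs give the lower bound $M^{-a}$. Theorem 4 with $m\asymp M^\gamma$ and $\epsilon\to0$ sufficiently slowly gives $M^{-(1-\gamma)/2-o(1)}$. ∎

**Proof of Corollary 2.** Take $V_q=1$ and let $n$ be a sufficiently large fixed power of $m$. Theorem 1 gives $r(nH,1/4)\asymp(nK_q(H))^{-a}$. The point mass on a largest clique in (1) and Proposition 1 give

$$\omega(H)/m\le K_q(H)^{-a}\le(\omega(H)/m)^a.$$

For small $\epsilon'>0$, an $m^{a-\epsilon}$-approximation of the radius thus distinguishes $\omega(H)\le m^{\epsilon'}$ from $\omega(H)\ge m^{1-\epsilon'}$. This approximates the clique number within $m^{1-\epsilon'}$, which is NP-hard (Zuckerman, 2007). ∎
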